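\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,latexsym}
\usepackage{enumerate}

\newtheorem{thm}{ \bf Theorem}[section]
\newtheorem{cor}[thm]{ \bf Corollary}
\newtheorem{lem}[thm]{ \bf Lemma}
\newtheorem{prop}[thm]{ \bf Proposition}
\newtheorem{rem}[thm]{ \bf Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ep}{\epsilon}

\begin{document}

\baselineskip=17pt

\title[The vanishing discount limit]
{The vanishing discount limit in risk-sensitive\\ control of queueing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the risk-sensitive discounted cost of a controlled continuous time Markov chain as the discount rate tends to zero. We prove that the normalised value converges, for every positive risk parameter, for queueing networks of any dimension that have bounded jumps, piecewise homogeneous rates and costs, and satisfy a communication condition uniformly in the control. No stability, smallness of the cost or regularity of a Skorokhod map is assumed. The finite horizon value under large deviation scaling converges as well. The proof rests on a maximum principle which compares limits taken along unrelated sequences of scales. For a stable $M/M/1$ queue with controlled service rate, where a cost is paid only while the server works, we identify the limit as an infimum over nonnegative supermartingales. It agrees with the Menaldi--Robin mean of the optimal average costs if and only if one service rate is average optimal for all smaller risk parameters. In an example with two rates, the discount optimal controls converge to a control which is not average optimal.
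\end{abstract}

\maketitle

\section{\textbf{Introduction and Preliminaries}}

A risk-sensitive controller ranks a random cost $X$ by its certainty equivalent $\theta^{-1}\log \E e^{\theta X}$, where $\theta>0$ measures aversion to risk. Over an infinite horizon the cost is either discounted or averaged, and one would like to know how the two criteria are related. For the expected cost the answer is classical. Under suitable stability conditions, $\alpha$ times the $\alpha$-discounted value tends to the optimal average cost as $\alpha\to0$, and limits of discount optimal controls are average optimal \cite{GHL}. The exponential criterion is different, because discounting makes the controller behave at time $t$ as though the risk parameter were $\theta e^{-\alpha t}$. For periodic diffusions Menaldi and Robin \cite{MR} proved that
\begin{equation}\label{MR}
\lim_{\alpha\to0}\alpha V_\alpha(\theta,\cdot)=\frac1\theta\int_0^\theta\rho(s)\,ds\,,
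\end{equation}
where $V_\alpha$ is the discounted value and $\rho(s)$ is the optimal average cost for the risk parameter $s$. Ghosh and Saha \cite{GS} formulated both problems for continuous time Markov chains with countably many states. They observed that the vanishing discount approach appeared not to work there, and treated the average cost by other means. In this paper we ask what does happen on an infinite state space. Does the limit in \eqref{MR} exist, and is it given by that formula? For a large class of queueing networks we show that it always exists. We also show that the formula fails already for a single queue.

For finite chains in discrete time, under communication or mixing assumptions, the discounted problem does recover the average cost optimality equation and average optimal controls; see \cite{CH18}, \cite{BPS}. The discounted approximations of \cite{CH11} and \cite{Jas} discount the logarithm of the value in the dynamic programming equation, and so concern a different quantity. On countable spaces the discounted problem is treated in \cite{Zhang}. The average cost problem is treated in \cite{KP} and \cite{BP}, under Lyapunov conditions with a restriction on the size of the cost, or for near-monotone costs. The survey \cite{BB} has further references.

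The existence question is one of large deviations. The cost is of order $1/\alpha$, and its exponential moment may be carried by paths on which the queues grow to length $1/\alpha$. Without control, Dupuis and Ellis \cite{DE} proved a large deviation principle for a general class of queueing systems by subadditivity; see also \cite{IR}. With control the problem becomes a game between the controller and the noise. Its Hamiltonian is not convex, and their subadditivity argument does not apply. The limit theorems known to us, such as \cite{ADS} and \cite{AGS}, concern models whose boundary behaviour is described by a Lipschitz continuous Skorokhod map. The general method of \cite{BS} needs a limit equation with a comparison principle. For nonconvex Hamiltonians such principles are available at junctions and smooth boundaries \cite{LS}, \cite{FIM}, but we know of none that covers the edges and corners of a general network; see \cite{BC} for an account of this subject. Our proof does not identify a limit equation.

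We now describe the model. Let $\cL$ be a finite set of linear forms on $\R^d$ with integer coefficients, and let $\cL_0\subset\cL$. Suppose that the cone $K=\{x:\ell(x)\ge0 \mbox{ for all }\ell\in\cL_0\}$ has nonempty interior. Let $E$ be a finite set of phases and put
$$S=(K\cap\Z^d)\times E\,.$$
For $i=(x,e)\in S$ we write $x(i)=x$. Fix an integer $N\ge1$. The \emph{type} of $i$ consists of $e$ and the numbers $\max\{-N,\min\{\ell(x),N\}\}$, $\ell\in\cL$. There are finitely many types. In state $i$ the controller chooses an action $u$ in a compact metric space $U_i$ and pays at rate $c(i,u)\ge0$. The chain $\{X_t\}$ jumps to $j\ne i$ at rate $\lambda_{ij}(u)$, and $\lambda_{ii}(u)=-\sum_{j\neq i}\lambda_{ij}(u)$. We make two assumptions.

\noindent\textbf{(A1)} The cost $c(i,u)$ and the rate of a jump from $i=(x,e)$ to $(x+z,e')$, taken to be zero if $x+z\notin K$, are continuous in $u$. These functions and the set $U_i$ depend on $i$ only through its type. There is $R<\infty$ such that the rate vanishes for $|z|>R$.

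\noindent\textbf{(A2)} There are $\kappa>0$ and $n_0<\infty$ such that any two states $i,j$ are joined by a path $i=j_0,\dots,j_n=j$ with $n\le n_0(1+|x(i)-x(j)|)$ and $\lambda_{j_{l-1}j_l}(u)\ge\kappa$ for all $l$ and all $u\in U_{j_{l-1}}$.

The main example is $K=\R^d_+$, with $x$ the vector of queue lengths. The coordinate forms allow arbitrary behaviour when some queues are empty or short. The forms $x_k-x_l$ allow rules such as joining the shortest queue, and the phase allows Markov modulation. Assumption \textbf{(A2)} is a version, uniform in the control, of the communication condition of \cite{DE}. With one phase it holds, for instance, if every queue has external arrivals and departures at rates bounded below, whatever the other transitions are.

As in \cite{GS}, the admissible controls are the Markov controls $U_t=\bu(t,X_{t-})$, and $\mathcal U$ denotes the set of these. We write $\|\cdot\|$ for the supremum norm. Three criteria will be used.\\
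\textbf{Finite Horizon Problem:} Let $k(t,i,u)$ be bounded and continuous in $(t,u)$, and let $g$ be bounded. By \cite[Theorem 2.3]{GS}, the function
$$\varphi(t,i)=\inf_{\mathcal U}\E^{\bu}_{t,i}\exp\Bigl(\int_t^Tk(s,X_s,U_s)\,ds+g(X_T)\Bigr)$$
is the unique bounded solution, continuously differentiable in $t$, of the Hamilton Jacobi Bellman (HJB) equation
\begin{equation}\label{fh}
\frac{d\varphi}{dt}(t,i)+\min_{u\in U_i}\Bigl[k(t,i,u)\varphi(t,i)+\sum_j\lambda_{ij}(u)\varphi(t,j)\Bigr]=0,\qquad\varphi(T,i)=e^{g(i)}.
\end{equation}
The sign restrictions in \cite{GS} are removed by adding constants to $k$ and $g$.\\
\textbf{Discounted Cost Problem:} For $\alpha,\theta>0$ put
$$W_\alpha(\theta,i)=\inf_{\mathcal U}\E_i^{\bu}\exp\Bigl(\theta\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt\Bigr),\qquad V_\alpha=\frac1\theta\log W_\alpha\,.$$
Then $1\le W_\alpha\le e^{\theta\|c\|/\alpha}$, and
\begin{equation}\label{disc}
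\alpha\theta\frac{dW_\alpha}{d\theta}(\theta,i)=\min_{u\in U_i}\Bigl[\theta c(i,u)W_\alpha(\theta,i)+\sum_j\lambda_{ij}(u)W_\alpha(\theta,j)\Bigr].
\end{equation}
Indeed, stopping the integral when $\theta e^{-\alpha t}=\delta$ changes $W_\alpha$ by a factor of at most $e^{\delta\|c\|/\alpha}$. The stopped value satisfies \eqref{disc} by \eqref{fh}, and we may let $\delta\to0$. If $\bu_\alpha(\theta,i)$ is a measurable minimiser in \eqref{disc}, then the control $\bu_\alpha(\theta e^{-\alpha t},X_{t-})$ is optimal \cite[Theorem 3.1]{GS}.\\
\textbf{Average Cost Problem:} Fix a state $i_0$ with $x(i_0)=0$ and put
$$\rho(\theta)=\inf_{\mathcal U}\limsup_{T\to\infty}\frac1{\theta T}\log\E^{\bu}_{i_0}\exp\Bigl(\theta\int_0^Tc(X_t,U_t)\,dt\Bigr).$$

The plan is as follows. Section 2 contains the main tool, a maximum principle for scaling limits of subsolutions and supersolutions taken along two unrelated sequences of scales. In Section 3 we deduce our main result: under \textbf{(A1)} and \textbf{(A2)}, the scaled finite horizon values converge, and so does $\alpha V_\alpha(\theta,i)$ for every $\theta>0$. This is an existence theorem and gives no formula for the limit. In Section 4 we find the formula for a stable $M/M/1$ queue with controlled service rate and a cost that depends only on the rate in use. In Section 5 we show that for this queue \eqref{MR} holds if and only if a single rate is average optimal on all of $(0,\theta]$. We also give an example in which the vanishing discount approach selects a wrong control. Section 6 mentions what remains open.

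\section{\textbf{A Maximum Principle across Scales}}

After taking logarithms, the operator in \eqref{fh} becomes a nondecreasing function of finitely many increments. This is all that we use in the present section. We allow $d=0$, in which case $K=\{0\}$ and $S=E$.

Suppose that for each type $\tau$ occurring in $S$ we are given a finite set of moves $D_\tau\subset\Z^d\times E$, such that $(x+z,e')\in S$ whenever $(x,e)$ has type $\tau$ and $(z,e')\in D_\tau$. Suppose also that $\Phi_\tau:\R^{D_\tau}\to\R$ is locally Lipschitz and nondecreasing in each variable. We call
\begin{equation}\label{op}
\cH f(x,e)=\Phi_\tau\Bigl(\bigl(f(x+z,e')-f(x,e)\bigr)_{(z,e')\in D_\tau}\Bigr),\qquad\tau\mbox{ the type of }(x,e),
\end{equation}
a \emph{network operator}. Let $R$ bound $|z|$ over all moves. A function $f$ on $S$ is called \emph{$L$-Lipschitz} if
$$|f(i)-f(j)|\le L(1+|x(i)-x(j)|)\quad\mbox{for all }i,j.$$
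For $i\ne j$ the right side defines a metric. Hence an $L$-Lipschitz function on a subset of $S$ has an $L$-Lipschitz extension to $S$.

By the properties of $\Phi_\tau$, for each $L$ there is a constant $C_L$ with the following property. Suppose that one of $f,g$ is $L$-Lipschitz, that $0\le\eta\le1$, and that
$$f(j)-f(i)\le g(j)-g(i)+\eta|x(j)-x(i)|\quad\mbox{whenever }|x(j)-x(i)|\le R.$$
Then
\begin{equation}\label{touch}
\cH f(i)\le\cH g(i)+C_L\eta\,.
\end{equation}

Let $O$ be relatively open in $K$ and let $v$ be continuous on $O$. We say that $(\ep_n,f_n)$ \emph{converges to $v$ on $O$} if $\ep_n>0$, $\ep_n\to0$ and, for every compact $B\subset O$,
$$\sup\bigl\{|\ep_nf_n(i)-v(\ep_nx(i))|:\ep_nx(i)\in B\bigr\}\to0\,.$$
Let $\cA(O,L,\gamma)$ be the set of all such limits in which the $f_n$ are $L$-Lipschitz and, for every compact $B\subset O$ and all large $n$,
$$\cH f_n(i)\ge\gamma\quad\mbox{whenever }\ep_nx(i)\in B.$$
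Define $\cB(O,L,\gamma)$ in the same way with $\cH f_n(i)\le\gamma$. We stress that each member of these classes has its own sequence $\ep_n$. For $r>0$ we write $v_r(x)=v(rx)/r$.

\begin{lem}\label{basic}
\begin{enumerate}[(i)]
\item If $\ep_n\to0$, the $f_n$ are $L$-Lipschitz and $\ep_nf_n(i_0)$ is bounded, then a subsequence of $(\ep_n,f_n)$ converges on $K$. Any limit $v$ of $L$-Lipschitz functions satisfies $|v(x)-v(y)|\le L|x-y|$.
\item If $v\in\cA(O,L,\gamma)$, then $v$ plus a constant is in the same class, and $v_r\in\cA(r^{-1}O,L,\gamma)$. The same holds for $\cB$.
\item Suppose that $v^n\in\cA(O_n,L,\gamma)$, that each compact subset of $O$ lies in $O_n$ for large $n$, and that $v^n\to v$ locally uniformly on $O$. Then $v\in\cA(O,L,\gamma)$. The same holds for $\cB$.
\item If $v\in\cA(O,L,\gamma)$ and $\psi:K\to\R$ has Lipschitz constant $\eta\le1$, then $v-\psi\in\cA(O,L+1,\gamma-C_L\eta)$.
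\end{enumerate}
\end{lem}
\begin{proof}
Since $K$ is a convex cone with interior, each of its points lies within a fixed distance of $K\cap\Z^d$. So (i) follows from the Arzel\`a--Ascoli argument. For (ii), add a constant multiple of $1/\ep_n$ to $f_n$, or replace $\ep_n$ by $\ep_n/r$. Part (iii) is a diagonal argument. For (iv), subtract $\psi(\ep_nx(i))/\ep_n$ from $f_n(i)$ and use \eqref{touch}.
\end{proof}

The next lemma is the usual doubling of variables from the theory of viscosity solutions, applied to one variable only.

\begin{lem}\label{double}
Let $B$ be a compact metric space, $J$ a compact interval, and $v,w$ continuous on $B\times J$. Suppose that $v-w$ attains its maximum only at $(\hat x,\hat y)$, with $\hat y$ interior to $J$. Given $\eta>0$, there are $p\in\R$, $r\in(0,\eta)$, a point $\bar x$ within $\eta$ of $\hat x$, and points $y_1,y_2$ within $\eta$ of $\hat y$, such that the functions
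\begin{align*}
\tilde v(x)&=\max_{|y-y_1|\le r}\bigl[v(x,y)-py-\eta|y-y_1|\bigr],\\
\tilde w(x)&=\min_{|y-y_2|\le r}\bigl[w(x,y)-py+\eta|y-y_2|\bigr]
\end{align*}
are well defined and $\tilde v-\tilde w$ attains its maximum at $\bar x$. Moreover, for $x=\bar x$ the maximum over $y$ is attained only at $y_1$, and the minimum only at $y_2$.
\end{lem}
\begin{proof}
Let $(\bar x,y_1,y_2)$ maximise $v(x,y)-w(x,y')-(y-y')^2/(2\sigma)$. As $\sigma\to0$ this point tends to $(\hat x,\hat y,\hat y)$. Fix a small $\sigma$ and put $p=(y_1-y_2)/\sigma$. With $a=y-y_1$ and $b=y'-y_2$,
$$\frac{(y-y')^2}{2\sigma}=\frac{(y_1-y_2)^2}{2\sigma}+p(a-b)+\frac{(a-b)^2}{2\sigma}\,.$$
If $r$ is small and $|a|,|b|\le r$, the last term is at most $\frac\eta2(|a|+|b|)$. Therefore
$$\bigl[v(x,y)-py-\eta|a|\bigr]-\bigl[w(x,y')-py'+\eta|b|\bigr]$$
is at most its value at $(\bar x,y_1,y_2)$ minus $\frac\eta2(|a|+|b|)$. All the assertions follow.
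\end{proof}

We can now prove the maximum principle. If $v$ and $w$ below came from the same sequence of scales, it would follow directly from \eqref{touch}. The point is that they need not.

\begin{thm}\label{maxprin}
Let $\cH$ be a network operator and let $\gamma_1>\gamma_2$. If $v\in\cA(O,L,\gamma_1)$ and $w\in\cB(O,L,\gamma_2)$, then $v-w$ has no local maximum in $O$.
\end{thm}
\begin{proof}
We use induction on $d$, for all network state spaces and operators at once. Let $(\ep_n,f_n)$ and $(\delta_n,g_n)$ be sequences that define $v$ and $w$. If $d=0$ and $O$ is nonempty, then $\cH f_n>\cH g_n$ on the finite set $S$ for large $n$. This contradicts \eqref{touch} at a maximum point of $f_n-g_n$. Now let $d\ge1$, and assume the theorem in dimension $d-1$.

\textbf{Step 1: There is no local maximum at a point $\hat x\ne0$.} Suppose there is one. Let $\cL'$ be the set of forms in $\cL$ that vanish at $\hat x$. Their common kernel is a nonzero rational subspace, so it contains a member of a basis of $\Z^d$. A change of basis alters only the constants $L$ and $R$. We may therefore write $x=(x',y)\in\R^{d-1}\times\R$ and assume that the forms in $\cL'$ do not involve $y$. Let $K'\subset\R^{d-1}$ be the cone defined by $\cL'\cap\cL_0$. Let $S'=(K'\cap\Z^{d-1})\times E$, with types defined by $\cL'$. Near $\hat x=(\hat x',\hat y)$ the sets $K$ and $K'\times\R$ coincide.

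Given $i'=(x',e)\in S'$, complete its type by assigning the value $N\,\mathrm{sgn}\,\ell(\hat x)$ to each $\ell\notin\cL'$. The result $\tau$ is the type of a state of $S$. To see this, add to $(x',0)$ a lattice point of the kernel which is close to a large multiple of $\hat x$. In particular, the moves in $D_\tau$, with their last coordinate dropped, lead from $i'$ into $S'$. So for each $p\in\R$ the formula
$$\cH^pf(i')=\Phi_\tau\Bigl(\bigl(f(x'+z',e')-f(i')+pz_d\bigr)_{(z,e')\in D_\tau}\Bigr),\qquad z=(z',z_d),$$
defines a network operator on $S'$. If $y\in\Z$, $\ep$ is small and $\ep(x',y)$ is near $\hat x$, then the state $(i',y)\in S$ has type $\tau$. In that case $\cH^pf(i')$ is the value at $(i',y)$ of $\cH$ applied to the function $(j',y')\mapsto f(j')+py'$.

Subtract a small multiple of $|x-\hat x|$ from $v$. By Lemma \ref{basic}(iv) we may then assume that the maximum is strict, keeping $\gamma_1>\gamma_2$. Choose a small compact neighbourhood $B\times J$ of $\hat x$ in $O$. Apply Lemma \ref{double} with $\eta\le 1$ so small that $2C_L\eta<\gamma_1-\gamma_2$ and $\bar x$ is interior to $B$ in $K'$. For $\ep_nx(i')\in B$ put
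$$\tilde f_n(i')=\max\bigl\{f_n(i',y)-py-\eta|y-y_1/\ep_n|\;:\;y\in\Z,\ |\ep_ny-y_1|\le r\bigr\}.$$
This function is $L$-Lipschitz, and we extend it to $S'$. The sequence $(\ep_n,\tilde f_n)$ converges to $\tilde v$ near $\bar x$.

The maximiser in $\tilde v(\bar x)$ is unique. Hence there is a neighbourhood $O'$ of $\bar x$ such that, for large $n$ and $\ep_nx(i')\in O'$, any maximiser $y^*$ in $\tilde f_n(i')$ satisfies $|\ep_ny^*-y_1|\le r/2$. For each state $(j',y^*+m)$ within distance $R$ of $(i',y^*)$ we then have
$$f_n(j',y^*+m)-f_n(i',y^*)\le\tilde f_n(j')-\tilde f_n(i')+pm+\eta|m|\,.$$
By \eqref{touch}, $\cH^p\tilde f_n(i')\ge\gamma_1-C_L\eta$. Thus $\tilde v\in\cA(O',L,\gamma_1-C_L\eta)$ for the operator $\cH^p$. The same argument with minima, applied to $(\delta_n,g_n)$, gives $\tilde w\in\cB(O',L,\gamma_2+C_L\eta)$ after shrinking $O'$. But $\tilde v-\tilde w$ has a maximum at $\bar x$, contrary to the induction hypothesis.

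It remains to exclude a local maximum at the origin. Suppose there is one, and normalise so that $v(0)=w(0)=0$. Replace $v$ and $w$ by limits of $v_r$ and $w_r$ along a common sequence $r\to0$. By Lemma \ref{basic} we now have
$$v\in\cA(K,L,\gamma_1),\quad w\in\cB(K,L,\gamma_2),\quad v\le w\mbox{ on }K,\quad v(0)=w(0)=0.$$
Again let $(\ep_n,f_n)$ and $(\delta_n,g_n)$ be defining sequences, normalised so that $f_n(i_0)=g_n(i_0)=0$. Fix $\eta\in(0,1)$ with $C_L\eta<\gamma_1-\gamma_2$. Step 1 and Lemma \ref{basic}(iv) give the following fact, for every relatively open $O\subset K$.

\noindent$(*)$ \emph{If $v'\in\cA(O,L,\gamma_1)$, $w'\in\cB(O,L,\gamma_2)$ and $\psi$ has Lipschitz constant $\eta$, then $v'-w'-\psi$ has no local maximum in $O\setminus\{0\}$.}

\textbf{Step 2: $v\le w_r$ on $K$ for every $r>0$.} This holds for $r=1$. Since $w(0)=0$,
$$|w_r(x)-w_s(x)|\le2L\,|1-s/r|\,|x|\,.$$
Suppose that $v\le w_r$ and $2L|1-s/r|\le\eta/2$. For any $\sigma>0$ the function $v-w_s-\eta(|x|-\sigma)^+$ tends to $-\infty$ as $|x|\to\infty$. So it attains its maximum, and by $(*)$ it does so at the origin. Hence $v\le w_s$ for $|x|\le\sigma$, and since $\sigma$ is arbitrary, $v\le w_s$ on $K$. Every positive number is reached from $1$ in finitely many such steps.

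\textbf{Step 3: There is a constant $C$ such that, for all large $n$,}
\begin{equation}\label{descent}
f_n(i)\le w_r(x(i))+C\quad\mbox{for all }r>0\mbox{ and all $i$ with }|x(i)|\le1/\ep_n\,.
\end{equation}
On the finite set $\{i:|x(i)|\le4/\ep_n\}$ consider
$$F_{n,r}(i)=f_n(i)-w_r(x(i))-\eta\bigl(|x(i)|-1/\ep_n\bigr)^+ .$$
By Step 2, $v(\ep_nx)/\ep_n\le w_{r/\ep_n}(\ep_nx)/\ep_n=w_r(x)$. Hence, for all $n$ beyond an index that does not depend on $r$, we have on this set
$$\cH f_n(i)\ge\gamma_1\quad\mbox{and}\quad f_n(i)<w_r(x(i))+\eta/\ep_n\,.$$
Since $F_{n,r}(i_0)=0$, a maximum point $i_{n,r}$ of $F_{n,r}$ satisfies $|x(i_{n,r})|<2/\ep_n$.

We claim that $\sigma=|x(i_{n,r})|$ is bounded uniformly in $n$ and $r$. If not, take a sequence of pairs $(n,r)$ along which $\sigma\to\infty$. Put $O=\{x\in K:|x|<2\}$, and note that $2\sigma<4/\ep_n$. By Lemma \ref{basic}, along a subsequence $(1/\sigma,f_n)$ converges to some $v'\in\cA(O,L,\gamma_1)$, and $w_{r\sigma}$ converges to some $w'\in\cB(O,L,\gamma_2)$. We may also assume that the functions $\eta(|x|-1/(\sigma\ep_n))^+$ converge to some $\psi$ with Lipschitz constant $\eta$, and that $x(i_{n,r})/\sigma$ converges to some $\hat x$ with $|\hat x|=1$. Then $v'-w'-\psi$ attains its maximum over $O$ at $\hat x$. This contradicts $(*)$ and proves the claim.

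The functions $f_n$ and $w_r$ are $L$-Lipschitz and vanish at $i_0$ and $0$ respectively. So the claim bounds the maximum of $F_{n,r}$ uniformly, which gives \eqref{descent}.

\textbf{Step 4: Comparison on one lattice.} Take $m$ so large that $C<\eta/(4\delta_m)$, that $R<1/(2\delta_m)$, and that
$$\cH g_m(i)\le\gamma_2,\qquad w_{\delta_m}(x(i))\le g_m(i)+\frac{\eta}{4\delta_m}\qquad\mbox{for }|x(i)|\le1/\delta_m\,.$$
Then take $n$ so large that $\ep_n\le\delta_m$ and Step 3 applies. By \eqref{descent} with $r=\delta_m$, we have $f_n-g_m<\eta/(2\delta_m)$ on the set $\{i:|x(i)|\le1/\delta_m\}$. The function $f_n(i)-g_m(i)-\eta|x(i)|$ vanishes at $i_0$. It therefore attains its maximum over this set at a state $i$ with $|x(i)|<1/(2\delta_m)$. At that state \eqref{touch} gives
$$\gamma_1\le\cH f_n(i)\le\cH g_m(i)+C_L\eta\le\gamma_2+C_L\eta\,,$$
contrary to the choice of $\eta$.
\end{proof}

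\begin{rem}
Doubling tangential variables and blowing up a subsolution and a supersolution together are known devices for Hamilton--Jacobi equations at junctions and boundaries \cite{LS}, \cite{FIM}. Step 2 is in the spirit of the sliding method \cite{BN}, with dilations in place of translations. Its purpose here is to make the inequality $v\le w$ independent of scale, so that Step 3 can carry it from the scale $\ep_n$ to the scale $\delta_m$.
\end{rem}

\section{\textbf{Existence of the Limit}}

We first treat a general finite horizon problem under large deviation scaling. The discounted problem will follow by truncation.

Fix $T>0$. Let $k(t,x,i,u)$ be a bounded function of $t\in[0,T]$, $x\in K$, $i\in S$ and $u\in U_i$. Assume that it is continuous in $u$, that it is Lipschitz in $(t,x)$ with a constant $L_k$ independent of $(i,u)$, and that it depends on $i$ only through its type. Let $g$ be a bounded Lipschitz function on $K$. For $\ep>0$ define
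$$f_\ep(t,i)=\log\inf_{\mathcal U}\E^{\bu}_{t/\ep,i}\exp\Bigl(\int_{t/\ep}^{T/\ep}k\bigl(\ep s,\ep x(X_s),X_s,U_s\bigr)ds+\frac1\ep\,g\bigl(\ep x(X_{T/\ep})\bigr)\Bigr).$$
For fixed $(t,x)$ put
$$\cH_{t,x}f(i)=\min_{u\in U_i}\Bigl[k(t,x,i,u)+\sum_{j\ne i}\lambda_{ij}(u)\bigl(e^{f(j)-f(i)}-1\bigr)\Bigr].$$
By \textbf{(A1)} this is a network operator, and by \eqref{fh}
\begin{equation}\label{logeq}
-\ep\,\frac{df_\ep}{dt}(t,i)=\bigl(\cH_{t,\ep x(i)}f_\ep(t,\cdot)\bigr)(i)\,.
\end{equation}

\begin{lem}\label{lip}
Assume \textbf{(A1)} and \textbf{(A2)}. There are constants $C_1$ and $L$, independent of $\ep$, such that $|\ep\,df_\ep/dt|\le C_1$ and each $f_\ep(t,\cdot)$ is $L$-Lipschitz.
\end{lem}
\begin{proof}
For $f=f_\ep(T,\cdot)$, the bracket in the definition of $\cH_{t,x}f$ is bounded in absolute value by a constant $C_0$ independent of $\ep$ and $u$. Dynkin's formula gives $|f_\ep(T-h,i)-f_\ep(T,i)|\le C_0h/\ep$. By uniqueness in \eqref{fh}, $f_\ep(t-h,i)$ is the logarithm of the value of a problem on $[h,T]$, with running cost $k(t-h,\cdot)$ and terminal cost $f_\ep(T-h,\cdot)$. Comparing the exponents in the two problems, we get
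$$\ep\,|f_\ep(t-h,i)-f_\ep(t,i)|\le(C_0+TL_k)h\,.$$
This is the first assertion. Let $M$ bound the total jump rate. If $\lambda_{ij}(u)\ge\kappa$ for all $u$, then \eqref{logeq} gives
$$\kappa\, e^{f_\ep(t,j)-f_\ep(t,i)}\le C_1+\|k\|+M\,.$$
Taking logarithms and summing along the paths in \textbf{(A2)} yields the second assertion.
\end{proof}

The following is our main theorem.

\begin{thm}\label{main}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $k$ and $g$ be as above. There is a bounded Lipschitz function $v$ on $[0,T]\times K$ such that
$$\ep f_\ep(t,i)-v\bigl(t,\ep x(i)\bigr)\longrightarrow0\quad\mbox{as }\ep\to0,$$
uniformly for $t\in[0,T]$ and $\ep x(i)$ in bounded sets.
\end{thm}
\begin{proof}
We have $|\ep f_\ep|\le T\|k\|+\|g\|$. By Lemma \ref{lip}, every sequence $\ep\to0$ has a subsequence along which the stated convergence holds, with a bounded Lipschitz limit equal to $g$ at $t=T$. Let $v^1$ and $v^2$ be such limits, along $\ep_n$ and $\delta_n$ respectively. By symmetry it suffices to prove that $v^1\le v^2$.

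Suppose not. Then there is $\beta>0$ such that, for all small $\eta>0$, the function $v^1-v^2-\beta/t-\eta|x|$ has a positive maximum over $(0,T]\times K$. It is attained at a point $(\hat t,\hat x)$ with $0<\hat t<T$. Put
$$\chi(t)=\beta/t+\eta|t-\hat t|,\qquad\psi(x)=\eta|x|+\eta|x-\hat x|,\qquad\cH=\cH_{\hat t,\hat x}\,.$$
Apply Lemma \ref{double} to $v^1-\chi-\psi$ and $v^2$ near $(\hat t,\hat x)$, with time as the doubled variable. We obtain $p$, $r$, $\bar x$, $t_1$, $t_2$ and functions $\tilde v,\tilde w$ of $x$ whose difference has a local maximum at $\bar x$. Define
\begin{align*}
F_n(i)&=\max_{|t-t_1|\le r}\Bigl\{f_{\ep_n}(t,i)-\ep_n^{-1}\bigl[\chi(t)+\psi(\ep_nx(i))+pt+\eta|t-t_1|\bigr]\Bigr\},\\
F'_n(i)&=\min_{|t-t_2|\le r}\Bigl\{f_{\delta_n}(t,i)-\delta_n^{-1}\bigl[pt-\eta|t-t_2|\bigr]\Bigr\}.
\end{align*}
For $\eta\le1/2$ these functions are $(L+1)$-Lipschitz. Near $\bar x$, the sequence $(\ep_n,F_n)$ converges to $\tilde v$, and $(\delta_n,F_n')$ converges to $\tilde w$.

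Let $O$ be a small neighbourhood of $\bar x$, contained in the ball of radius $2\eta$ about $\hat x$. For large $n$ and $\ep_nx(i)\in O$, a maximiser $t^*$ in $F_n(i)$ is interior to its interval. Taking the right derivative at $t^*$ gives
$$\ep_n\frac{df_{\ep_n}}{dt}(t^*,i)\le p-\beta/T^2+2\eta\,.$$
Moreover $|t^*-\hat t|\le2\eta$, and for all $j$
$$f_{\ep_n}(t^*,j)-f_{\ep_n}(t^*,i)\le F_n(j)-F_n(i)+2\eta|x(j)-x(i)|\,.$$
From \eqref{logeq}, \eqref{touch} and the Lipschitz continuity of $k$ we conclude that
$$\cH F_n(i)\ge-p+\beta/T^2-C\eta\,.$$
Here $C$ depends only on $L$, $L_k$ and the rates. In the same way, $\cH F'_n(i)\le-p+C\eta$ for large $n$ and $\delta_nx(i)\in O$. Thus
$$\tilde v\in\cA(O,L+1,-p+\beta/T^2-C\eta),\qquad\tilde w\in\cB(O,L+1,-p+C\eta).$$
When $2C\eta<\beta/T^2$ this contradicts Theorem \ref{maxprin}.
\end{proof}

\begin{thm}\label{vanish}
Assume \textbf{(A1)} and \textbf{(A2)}. For every $\theta>0$ the limits
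$$\lim_{\alpha\to0}\alpha V_\alpha(\theta,i)\qquad\mbox{and}\qquad\lim_{T\to\infty}\frac1{\theta T}\log\inf_{\mathcal U}\E_i^{\bu}\exp\Bigl(\theta\int_0^Tc(X_t,U_t)\,dt\Bigr)$$
exist and do not depend on $i$.
\end{thm}
\begin{proof}
Apply Theorem \ref{main} with $\ep=\alpha$, $k=\theta e^{-t}c(i,u)$ and $g=0$. Then $\alpha f_\alpha(0,i)\to v(0,0)$ for each $i$, and
$$0\le\alpha\log W_\alpha(\theta,i)-\alpha f_\alpha(0,i)\le\theta\|c\|e^{-T}.$$
Since $T$ is arbitrary, the first limit exists and is independent of $i$. For the second, apply Theorem \ref{main} with horizon $1$, $k=\theta c$ and $g=0$.
\end{proof}

\begin{rem}
Assumption \textbf{(A2)} was used only for the Lipschitz bound in the state variable in Lemma \ref{lip}. It can be dropped whenever that bound is known for another reason.
\end{rem}

\section{\textbf{The Single Server Queue}}

We now compute the limit in the simplest controlled network. Let $S=\{0,1,2,\dots\}$, and let customers arrive at rate $\lambda>0$. In each state $i\ge1$ the controller chooses a service rate $\mu$ in a compact set $U\subset(\lambda,\infty)$ and pays at rate $c(\mu)>0$, where $c$ is continuous. In state $0$ there is no choice and no cost. Assumptions \textbf{(A1)} and \textbf{(A2)} hold. Put
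$$a(p)=\lambda(e^p-1),\qquad b(\theta,p)=\min_{\mu\in U}\bigl[\theta c(\mu)-\mu(1-e^{-p})\bigr],$$
$$G(\theta,p)=a(p)+b(\theta,p)^+ .$$
The function $b$ is decreasing in $p$. Let $\mathcal M$ be the class of bounded, nonnegative, right-continuous supermartingales $\{P_t\}_{t\ge0}$ on arbitrary filtered probability spaces. Define
\begin{equation}\label{Psi}
\Psi(\theta)=\inf_{P\in\mathcal M}\E\int_0^\infty G(\theta e^{-t},P_t)\,dt\,.
\end{equation}
Minimisations over martingales of this form occur in games with incomplete information \cite{CR}.

Fix $\theta$ and $\alpha$, and write
$$\theta_t=\theta e^{-t},\qquad f_i(t)=\log W_\alpha(\theta_t,i),\qquad p_i(t)=f_{i+1}(t)-f_i(t).$$
Equation \eqref{disc} becomes
\begin{equation}\label{qeq}
-\alpha\dot f_i=a(p_i)+b(\theta_t,p_{i-1})1_{\{i\ge1\}}\,.
\end{equation}
We construct a nearly optimal supermartingale by following the slopes $p_i$ along an auxiliary chain. This is a discrete form of the adjoint method of Evans \cite{Evans}.

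\begin{prop}\label{adjoint}
For each $i$ and each $\alpha\le1$ there is $P\in\mathcal M$ with $P_0=p_i(0)$ and
$$\Bigl|\E\int_0^\infty G(\theta_t,P_t)\,dt-\alpha\log W_\alpha(\theta,0)\Bigr|\le C(\sqrt\alpha+i\alpha)\,.$$
The constant $C$ does not depend on $i$ or $\alpha$, and it is bounded for $\theta$ in bounded sets.
\end{prop}
\begin{proof}
Put
\begin{align*}
D_j^+&=a(p_{j+1})-a(p_j)=A_j(p_{j+1}-p_j),&&j\ge0,\\
D_j^-&=b(\theta_t,p_j)-b(\theta_t,p_{j-1})=B_j(p_{j-1}-p_j),&&j\ge1,
\end{align*}
together with $D_0^-=B_0=0$ and $Z_j=b(\theta_t,p_0)1_{\{j=0\}}$. The difference quotients $A_j(t)$ and $B_j(t)$ are taken to be $0$ when the two slopes agree. They are nonnegative and measurable. They are also bounded, because $|p_j(t)|\le\theta_t\|c\|/\alpha$. Let $Y$ be the birth and death chain with birth rates $A_j(t)/\alpha$ and death rates $B_j(t)/\alpha$. Its space-time generator is $\cG/\alpha$, where
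$$(\cG\phi)_j=\alpha\dot\phi_j+A_j(\phi_{j+1}-\phi_j)+B_j(\phi_{j-1}-\phi_j)\,.$$
Taking differences in \eqref{qeq} gives $-\alpha\dot p_j=D_j^++D_j^-+Z_j$, that is,
\begin{equation}\label{Gp}
\cG p=-Z\,.
\end{equation}

We first show that $b(\theta_t,p_j(t))\ge0$ for all $j$ and $t$. Let $c_*=\min_\mu c(\mu)/\mu$. The inequality is clear if $c_*\theta_t\ge1$. Otherwise, for $s\ge t$ the function $b(\theta_s,\cdot)$ vanishes at $\bar p(s)=-\log(1-c_*\theta_s)$, which is positive and decreasing in $s$. Hence $Z_0=\bar B(\bar p-p_0)$ on $[t,\infty)$, with a bounded $\bar B\ge0$. Start $Y$ from $j$ at time $t$, kill it at rate $\bar B/\alpha$ while it is at $0$, and let $\zeta$ be the killing time. By \eqref{Gp} and Dynkin's formula,
$$p_j(t)=\E[\bar p(\zeta);\zeta\le T]+\E[p_{Y_T}(T);\zeta>T]\le\bar p(t)+\theta_T\|c\|/\alpha\,.$$
Letting $T\to\infty$ gives $p_j(t)\le\bar p(t)$, as required.

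From now on $Y$ is not killed. Since $Z\ge0$, equation \eqref{Gp} shows that $p_{Y_t}(t)$ is a supermartingale, from any initial time and state. It tends to $0$ uniformly, so $p_j(t)\ge0$. The definition of $W_\alpha$ gives $\alpha\,d\log W_\alpha/d\theta\le\|c\|$. Therefore \eqref{qeq} yields $a(p_j)\le\theta_t\|c\|$, and
\begin{equation}\label{pbound}
0\le p_j(t)\le C_0e^{-t},\qquad C_0=\theta\|c\|/\lambda\,.
\end{equation}
In particular $A_j$ and $B_j$ are bounded independently of $\alpha$.

Let $Y_0=i$ and $P_t=p_{Y_t}(t)$, so that $P\in\mathcal M$. In the integrals below, all functions are evaluated at $j=Y_t$. By \eqref{Gp} and \eqref{pbound},
$$\E\int_n^\infty Z_j\,dt\le\alpha C_0e^{-n}.$$
Also $(\cG p^2)_j=-2p_jZ_j+Q_j$, where $Q_j=A_j(p_{j+1}-p_j)^2+B_j(p_{j-1}-p_j)^2$. Hence
$$\E\int_n^{n+1}Q_j\,dt\le3\alpha C_0^2e^{-2n}.$$
Applying the Cauchy--Schwarz inequality on each interval $[n,n+1]$ and summing over $n$, we get
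\begin{equation}\label{errors}
\E\int_0^\infty\bigl(|D_j^+|+|D_j^-|+Z_j\bigr)dt\le C\sqrt\alpha\,.
\end{equation}

Finally consider $m_j=f_j-jp_j$. We have
$$m_{j+1}-m_j=-(j+1)(p_{j+1}-p_j),\qquad m_{j-1}-m_j=-j(p_{j-1}-p_j).$$
Using \eqref{qeq}, \eqref{Gp} and $b(\theta_t,p_j)\ge0$, we obtain
$$-(\cG m)_j=-\alpha\dot f_j+D_j^+=G(\theta_t,p_j)+D_j^+-D_j^--Z_j\,.$$
The mean of $Y_T$ grows at most linearly in $T$, so $\E m_{Y_T}(T)\to0$ by \eqref{pbound}. Dynkin's formula and \eqref{errors} now give
$$\Bigl|\alpha m_i(0)-\E\int_0^\infty G(\theta_t,P_t)\,dt\Bigr|\le C\sqrt\alpha\,.$$
Since $|m_i(0)-f_0(0)|\le iC_0$, the proposition follows.
\end{proof}

\begin{thm}\label{formula}
For the queue of this section, every $\theta>0$ and every $\alpha\le1$,
$$\Psi(\theta)-C\sqrt\alpha\le\alpha\log W_\alpha(\theta,0)\le\Psi(\theta)\,,$$
with $C$ as in Proposition \ref{adjoint}. Consequently $\lim_{\alpha\to0}\alpha V_\alpha(\theta,i)=\Psi(\theta)/\theta$ for every $i$.
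\end{thm}
\begin{proof}
The lower bound is Proposition \ref{adjoint} with $i=0$. For the upper bound put
$$w(t,p)=\alpha\sup_i\,[f_i(t)-pi],\qquad p\ge0.$$
This function is convex and nonincreasing in $p$, and $w(t,p)\le\theta_t\|c\|$.

Let $h(i)=e^{pi}$, and let $\mu$ attain the minimum in $b(\theta_\sigma,p)$. Then in every state
\begin{equation}\label{super}
\theta_\sigma c(i,\mu)h(i)+\sum_j\lambda_{ij}(\mu)h(j)\le G(\theta_\sigma,p)h(i)\,.
\end{equation}
By \eqref{disc} and \eqref{fh}, for $s<t$ the function $W_\alpha(\theta_s,\cdot)$ is the value of a problem on $[s/\alpha,t/\alpha]$ with terminal factor $W_\alpha(\theta_t,\cdot)\le e^{w(t,p)/\alpha}h$. Use the rate in \eqref{super} at time $\sigma/\alpha$. Dynkin's formula gives
$$w(s,p)\le w(t,p)+\int_s^tG(\theta_\sigma,p)\,d\sigma\,.$$
Let $P\in\mathcal M$. By monotonicity and Jensen's inequality, $\E w(s,P_s)\le\E w(s,P_t)$. So for any partition $0=t_0<\dots<t_n=T$,
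$$\alpha f_0(0)\le\E w(0,P_0)\le\sum_{l=1}^n\E\int_{t_{l-1}}^{t_l}G(\theta_\sigma,P_{t_l})\,d\sigma+\theta_T\|c\|\,.$$
Let the mesh tend to $0$, using that $P$ is bounded and right-continuous. Then let $T\to\infty$. This proves the upper bound, and the last assertion follows from \eqref{pbound}.
\end{proof}

\section{\textbf{Comparison with the Average Cost}}

We continue with the queue of Section 4. Put $\gamma(\theta)=\theta\rho(\theta)$. Let $G_\mu$ and $\gamma_\mu$ denote the functions $G$ and $\gamma$ for the action set $\{\mu\}$, so that $G=\min_\mu G_\mu$. We call $\mu$ \emph{average optimal at $\theta$} if $\gamma_\mu(\theta)=\gamma(\theta)$.

\begin{prop}\label{average}
For every $\theta>0$,
$$\gamma(\theta)=\min_{p\ge0}G(\theta,p)=\min_{\mu\in U}\gamma_\mu(\theta)\,.$$
\end{prop}
\begin{proof}
Let $\gamma^*=\min_{p\ge0}G(\theta,p)$, which is positive. Since $e^{pi}\ge1$, inequality \eqref{super} and Dynkin's formula give $\gamma(\theta)\le\gamma^*$.

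Now let $0<\gamma_0<\gamma^*$ and $r_0=1+\gamma_0/\lambda$. As $a(\log r_0)=\gamma_0<G(\theta,\log r_0)$, we have $b(\theta,p)>0$ for $p\le\log r_0$. So $a+b=G$ on $[0,\log r_0]$. On $(-\infty,0]$ the function $a+b$ is decreasing, because every $\mu$ exceeds $\lambda$. Thus $a+b\ge\gamma^*$ on $(-\infty,\log r_0]$. As long as $r_{i-1}>0$, define $r_i$ by
$$\lambda(r_i-1)+b(\theta,\log r_{i-1})=\gamma_0\,.$$
By induction $\lambda(r_i-r_{i-1})\le\gamma_0-\gamma^*$, so there is a first $n$ with $r_n\le0$. Put $h(i)=r_0\cdots r_{i-1}$ for $0\le i\le n$, with $h(0)=1$, and put $h(i)=0$ for $i>n$. Then for all states and actions
$$\theta c(i,\mu)h(i)+\sum_j\lambda_{ij}(\mu)h(j)\ge\gamma_0h(i)\,.$$
Since $h$ is bounded, Dynkin's formula gives $\gamma(\theta)\ge\gamma_0$. This proves the first equality. Applying it to each action set $\{\mu\}$ gives the second.
\end{proof}

The function $G_\mu(\theta,\cdot)$ is strictly convex. Let $p_\mu(\theta)$ be its minimiser on $[0,\infty)$. An elementary computation gives
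\begin{equation}\label{gmu}
\gamma_\mu(\theta)=\begin{cases}\dfrac{\lambda\theta c(\mu)}{\mu-\theta c(\mu)}&\mbox{if }\theta c(\mu)\le\mu-\sqrt{\lambda\mu},\\[3mm]
\theta c(\mu)-(\sqrt\mu-\sqrt\lambda)^2&\mbox{otherwise,}\end{cases}
\end{equation}
and
\begin{equation}\label{ode}
a(p_\mu)=\min\bigl\{\gamma_\mu,\sqrt{\lambda\mu}-\lambda\bigr\},\qquad\theta\gamma_\mu'=\gamma_\mu+a(p_\mu)^2/\lambda\,.
\end{equation}
In particular $p_\mu$ is continuous and nondecreasing in $\theta$.

By Proposition \ref{average}, formula \eqref{MR} is what one would obtain from \eqref{Psi} by minimising over $P_t$ separately at each time. The next theorem says exactly when the supermartingale constraint costs nothing.

\begin{thm}\label{criterion}
For the queue of Section 4 and every $\theta>0$,
$$\lim_{\alpha\to0}\alpha V_\alpha(\theta,i)\ge\frac1\theta\int_0^\theta\rho(s)\,ds\,.$$
Equality holds if and only if some rate $\mu\in U$ is average optimal at every $s\in(0,\theta]$.
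\end{thm}
\begin{proof}
Put $\Delta(s,p)=G(s,p)-\gamma(s)\ge0$. By a change of variable,
\begin{equation}\label{defect}
\E\int_0^\infty G(\theta_t,P_t)\,dt=\int_0^\theta\rho(s)\,ds+\E\int_0^\infty\Delta(\theta_t,P_t)\,dt\,.
\end{equation}
With Theorem \ref{formula} this gives the inequality. If $\mu$ is average optimal on $(0,\theta]$, then the nonincreasing function $P_t=p_\mu(\theta_t)$ makes the last term vanish, and equality holds.

Conversely, assume equality. Let $\Pi(s)$ be the compact set of zeros of $\Delta(s,\cdot)$ in $[0,\infty)$. It consists of the points $p_\mu(s)$ with $\mu$ average optimal at $s$. We claim that
\begin{equation}\label{mono}
\min\Pi(s)\le\max\Pi(\theta)\quad\mbox{for all }s<\theta.
\end{equation}
If this fails for some $s=\theta_{t'}$, choose $q$ and $q'$ with $\max\Pi(\theta)<q<q'<\min\Pi(s)$. The function $\Delta$ is continuous, and it tends to infinity with $p$, locally uniformly in its first variable. So there is $\delta\in(0,t')$ such that, for $0\le t\le\delta$,
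$$\Delta(\theta_t,p)\ge\delta\ \mbox{ if }p\ge q,\qquad\Delta(\theta_{t'+t},p)\ge\delta\ \mbox{ if }0\le p\le q'.$$
For $P\in\mathcal M$, the conditional Markov inequality gives $\PP(P_t<q,\,P_{t'+t}>q')\le q/q'$. Hence the last term of \eqref{defect} is at least $\delta^2(1-q/q')$ for every $P\in\mathcal M$. This contradicts equality and proves \eqref{mono}.

Choose $\mu$ average optimal at $\theta$ with $p_\mu(\theta)=\max\Pi(\theta)$, and put
$$\phi(y)=y+\lambda^{-1}\bigl(\min\{y,\sqrt{\lambda\mu}-\lambda\}\bigr)^2,\qquad y\ge0.$$
By \eqref{ode}, $s\gamma_\mu'(s)=\phi(\gamma_\mu(s))$. The function $\gamma$ is Lipschitz by Proposition \ref{average}. Let $s<\theta$ be a point at which it is differentiable. By \eqref{mono} there is a rate $\nu$, average optimal at $s$, with
$$a(p_\nu(s))\le a(p_\mu(\theta))\le\sqrt{\lambda\mu}-\lambda\,.$$
Also $a(p_\nu(s))\le\gamma_\nu(s)=\gamma(s)$. The function $\gamma_\nu-\gamma$ has a minimum at $s$, so $\gamma'(s)=\gamma_\nu'(s)$. Now \eqref{ode} gives $s\gamma'(s)\le\phi(\gamma(s))$. Since $\phi$ is increasing and $\gamma\le\gamma_\mu$, it follows that $\gamma_\mu-\gamma$ is nondecreasing on $(0,\theta]$. It is nonnegative and vanishes at $\theta$, so it vanishes on $(0,\theta]$.
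\end{proof}

Thus, for this queue, \eqref{MR} fails as soon as risk aversion forces a change of the optimal rate. We finish by showing that the failure affects the controls as well as the values. Take
\begin{equation}\label{example}
\lambda=1,\qquad U=\{4,9\},\qquad c(4)=1,\qquad c(9)=2\,.
\end{equation}
By \eqref{gmu}, $\gamma_4(\theta)$ equals $\theta/(4-\theta)$ for $\theta\le2$ and $\theta-1$ for $\theta\geq2$. Likewise $\gamma_9(\theta)$ equals $2\theta/(9-2\theta)$ for $\theta\le3$ and $2\theta-4$ for $\theta\geq3$. So $\gamma_9<\gamma_4$ on $(0,3)$ and $\gamma_4<\gamma_9$ on $(3,\infty)$. By Theorem \ref{criterion}, formula \eqref{MR} holds exactly for $\theta\le3$.

\begin{thm}\label{wrong}
For the queue \eqref{example} there is $\theta^*>3$ with the following property. If $\theta\in(3,\theta^*)$, $t\ge0$ and $i\ge1$, then $\bu_\alpha(\theta e^{-\alpha t},i)=9$ for all small $\alpha$. Hence the discount optimal controls converge pointwise to the constant rate $9$, which is not average optimal at $\theta$.
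\end{thm}
\begin{proof}
Choose $q<q'$ with $3/5<1-e^{-q}<1-e^{-q'}<2/3$. For $s<3$ the only zero of $\Delta(s,\cdot)$ is $p_9(s)$, and $1-e^{-p_9(s)}=2s/9$. Hence there are $0<s_1<s_2<3$ and $\delta>0$ such that $\Delta(s,p)\ge\delta$ for $s\in[s_1,s_2]$ and $0\le p\le q'$. If $P\in\mathcal M$ and $P_0\le q$, then $\PP(P_t\le q')\ge1-q/q'$ for all $t$. By \eqref{defect}, for every such $P$ and every $\theta\ge3$,
\begin{equation}\label{loss}
\E\int_0^\infty G(\theta_t,P_t)\,dt\ge\int_0^\theta\rho(s)\,ds+\delta_0,\qquad\delta_0=\delta\Bigl(1-\frac q{q'}\Bigr)\log\frac{s_2}{s_1}\,.
\end{equation}
On the other hand, the choice $P_t=p_9(\theta_t)$ gives
$$\Psi(\theta)\le\int_0^\theta\rho(s)\,ds+\int_3^\theta\frac{s-3}s\,ds\,.$$
Take $\theta^*>3$ such that the last integral is at most $\delta_0/2$ for $\theta\le\theta^*$, and such that $\theta^*/5<1-e^{-q}$.

Fix $i\ge1$. By Proposition \ref{adjoint} and Theorem \ref{formula}, there is $P\in\mathcal M$ with $P_0=p_{i-1}(0)$ for which the left side of \eqref{loss} is at most $\Psi(\theta)+C(\sqrt\alpha+i\alpha)$. For small $\alpha$, uniformly in $\theta\in[3,\theta^*]$, this is incompatible with \eqref{loss}. Therefore $p_{i-1}(0)>q$. In state $i$, the minimum in \eqref{disc} is attained only by $\mu=9$ precisely when $1-e^{-p_{i-1}(0)}>\theta/5$. So $\bu_\alpha(\theta,i)=9$ for all $\theta\in[3,\theta^*]$ once $\alpha$ is small. Since $\theta e^{-\alpha t}\to\theta$, the theorem follows.
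\end{proof}

\begin{rem}
The failure is not caused by instability. The queue \eqref{example} satisfies the drift condition $\sum_j\lambda_{ij}(\mu)2^j\le-2^i$ for all $i\ge1$ and both rates. Its cost is near-monotone for every $\theta$, since $\rho(\theta)<1=\min_\mu c(\mu)$.

Nor does the simultaneous Doeblin condition, assumption (A6) of \cite{GS}, restore \eqref{MR}. Add a jump to $0$ at rate $\beta$ from every other state, and mark the quantities of this model by $\beta$. The mean time to reach $0$ is at most $1/\beta$. Inequality \eqref{super} remains true, so $\rho^\beta\le\rho$. Restricting to the event that no added jump occurs before time $T/\alpha$, we get
$$\liminf_{\alpha\to0}\alpha\log W^\beta_\alpha(\theta,0)\ge\Psi(\theta)-\beta T-2\theta e^{-T}.$$
For $\theta>3$, large $T$ and small $\beta$, the right side exceeds $\int_0^\theta\rho^\beta(s)\,ds$.
\end{rem}

\section{\textbf{Conclusion}}

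Under \textbf{(A1)} and \textbf{(A2)}, the risk-sensitive discounted value of a queueing network has a vanishing discount limit, in every dimension and for every positive risk parameter. For the service rate problem of Section 4 we have computed this limit and determined when it equals the mean of the optimal average costs. The example of Section 5 confirms the suspicion expressed in \cite{GS}: without a restriction on the size of $\theta c$, the vanishing discount approach can select a wrong control, even for a stable queue with bounded near-monotone cost. We have not obtained a formula for the limit in a general network. It also remains open how far \textbf{(A2)} can be weakened when the controller is allowed to switch servers off completely.

\end{document}
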